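# Sharp Consistency and Risk of Probability Calibration with Isotonic Bernstein Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The scores of $M$ classifiers can be fused into one membership probability by least squares over degree-$K$ Bernstein polynomials with isotonic coefficients. For two classifiers and $n$ samples, Wang and Liu proved that this method is universally consistent if $K\uparrow\infty$ and $K=o(\sqrt n)$. We prove that, for every $M$, it is universally consistent if and only if $K\to\infty$ and $K^{M-1}=o(n^2)$. For two classifiers, the exact limit is therefore $K=o(n^2)$. Moreover, we determine its worst-case risk over the polynomial family for all $n$ and $K$, up to constants that depend only on $M$, and show that no estimator has a risk of smaller order. With a suitable degree, the method attains the minimax rate $n^{-2\alpha/(3\alpha+M-1)}$ for isotonic functions of Hölder smoothness $\alpha\le1$. It attains the minimax rate $n^{-2\alpha/(2\alpha+M)}$ for every $\alpha>1$ when the slopes are bounded away from zero. The distribution of the scores is arbitrary throughout.

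## 1 Introduction

A decision system that consults several classifiers needs a rule for turning their scores into a probability. Since a higher score is evidence for the positive class, this rule should be isotonic, i.e. non-decreasing in each score. BernPolyFusion [Wang and Liu, 2020] enforces this on the whole domain by ordering the coefficients of a Bernstein polynomial. Its only tuning parameter is the degree $K$.

The existing guarantee for this method comes from counting its $(K+1)^M$ coefficients. However, this count ignores two features of the family. One, a polynomial with bounded Bernstein coefficients varies on the scale $K^{-1/2}$ rather than $K^{-1}$. The other, an isotonic function has bounded total variation along every chain, which removes one dimension from the problem.

This paper shows that the true order of the estimation error is

$$\psi(n,K)\triangleq\min\left\{1,\ \Big(\frac{K^{(M-1)/2}}{n}\Big)^{2/3},\ \frac{(K\Lambda)^{M/2}}{n},\ \frac{K^M}{n}\right\},\qquad \Lambda\triangleq\log\Big(e+\frac{n}{K^{1+M/2}}\Big).\tag{1}$$

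There are three contributions. Firstly, the excess risk of the method is at most of order $\psi(n,K)$ under every distribution, and no estimator can improve this order in the worst case (Theorems 3 and 4). Secondly, the method attains minimax rates over isotonic Hölder classes with no logarithmic loss (Theorem 5). Thirdly, the sufficient condition in Theorem 4 of Wang and Liu [2020] is replaced by a necessary and sufficient one, and the calibrating function need no longer be continuous (Theorem 6).

Points and multi-indices are boldfaced, $\mathbf e_m$ is the $m$-th unit vector, and $|\mathbf r|\triangleq\sum_m r_m$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_\infty$ for the sup-norm on $[0,1]^M$. Positive constants $c$ and $C$ may change between occurrences, and depend only on $M$ unless stated otherwise.

## 2 Problem Formulation

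Let $(\mathbf S,Y),(\mathbf S_1,Y_1),\dots,(\mathbf S_n,Y_n)$ be i.i.d. in $[0,1]^M\times\{0,1\}$, where $M\ge1$. The score vector $\mathbf S$ has distribution $\mu$, and $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm. The calibrating function is $f(\mathbf s)\triangleq\mathbb P[Y=1|\mathbf S=\mathbf s]$.

Let $\mathcal F$ be the set of continuous isotonic functions from $[0,1]^M$ to $[0,1]$. With $b_{k,K}(s)\triangleq\binom Kk s^k(1-s)^{K-k}$, define

$$\mathcal F_K\triangleq\Big\{\sum_{\mathbf k\in\{0,\dots,K\}^M}\beta_{\mathbf k}\prod_{m=1}^Mb_{k_m,K}(s_m)\ :\ 0\le\beta_{\mathbf k}\le1,\ \ \beta_{\mathbf k}\le\beta_{\mathbf k+\mathbf e_m}\text{ whenever }k_m<K\Big\}.$$

This is a compact convex subset of $\mathcal F$. The estimator is

$$\hat f_{n,K}\in\arg\min_{g\in\mathcal F_K}\sum_{i=1}^n[g(\mathbf S_i)-Y_i]^2.\tag{2}$$

The minimizer may not be unique, and all our results hold for every measurable choice. The minimax risk over a class $\mathcal H$ is

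$$\mathcal R_n(\mathcal H)\triangleq\inf_{\tilde f}\ \sup_{\mu,\ f\in\mathcal H}\mathbb E\|\tilde f-f\|_\mu^2,$$

where the infimum is over all estimators.

For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, let $\|f\|_{(\alpha)}$ be the maximum of the sup-norms of the derivatives of orders $0,\dots,r$ and the $(\alpha-r)$-Hölder constants, with respect to $|\cdot|_\infty$, of those of order $r$. Fix $L\ge1$ and $0<\tau<1/(2M)$, and put

$$\mathcal H_\alpha\triangleq\begin{cases}\{f\in\mathcal F:\|f\|_{(\alpha)}\le L\},&\alpha\le1,\\ \{f\in\mathcal F:\|f\|_{(\alpha)}\le L,\ \partial_mf\ge\tau\text{ for all }m\},&\alpha>1.\end{cases}$$

In results about $\mathcal H_\alpha$, constants may also depend on $\alpha$, $L$ and $\tau$.

## 3 Related Work

### 3.1 BernPolyFusion

Wang and Liu [2020] introduced the estimator (2), following univariate work of Wang and Ghosh [2012] and Wang *et al.* [2019]. For $M=2$ and $f\in\mathcal F$, they prove strong and weak consistency when $K\uparrow\infty$ and $K^2/n\to0$. Their proof bounds a VC dimension by the number of coefficients, which for general $M$ leads to the condition $K^M/n\to0$. Curmei and Hall [2020] prove consistency for shape-restricted polynomials defined by sums of squares, under a full-support design. We know of no earlier necessary condition or matching risk bounds for (2).

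### 3.2 Isotonic Regression

For $M\ge2$, least squares over all isotonic functions has risk $n^{-1/M}$ up to logarithms, on a lattice or under a design density bounded above and below [Han *et al.*, 2019]. Deng and Zhang [2020] treat unbalanced lattices, where row-by-row univariate fitting can be optimal. Rossellini *et al.* [2026] study the calibration error of univariate isotonic regression. Prasadan and Neykov [2024] characterize minimax rates of bounded star-shaped classes by local entropy, which must then be computed for each class.

However, for $M\ge2$ isotonicity alone gives no distribution-free rate, because the scores may lie on an antichain. We borrow two ideas from this literature: perturbations along antichains [Gao and Wellner, 2007; Han *et al.*, 2019], and summation along diagonals of a grid (see, e.g., [Fokianos *et al.*, 2020]). Our reduction of the risk to an offset Rademacher process is due to Liang *et al.* [2015].

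### 3.3 Bernstein Approximation

It is known that the univariate Bernstein basis has effective dimension about $\sqrt K$; Güntürk and Li [2022] give a quantitative version. They also approximate smooth functions at the rate $K^{-\alpha/2}$ with bounded coefficients, as Lorentz [1963] did with positive ones. We control coefficients through the spectrum of the Durrmeyer operator [Derriennic, 1981] and its relation to the Legendre operator [Berens and Xu, 1991]. Our Taylor expansions on logarithmically enlarged cells parallel the entropy bounds for Gaussian mixtures in [Zhang, 2009].

## 4 Methodology

We first recall three standard facts. Let $g$ have degree-$K$ Bernstein coefficients $\beta_{\mathbf k}$. Then

$$\partial_mg(\mathbf s)=K\sum_{\mathbf k:\,k_m<K}(\beta_{\mathbf k+\mathbf e_m}-\beta_{\mathbf k})\,b_{k_m,K-1}(s_m)\prod_{l\ne m}b_{k_l,K}(s_l).\tag{3}$$

Next, $g(\mathbf s)=\mathbb E\beta_{\mathbf X}$ for independent $X_m\sim\mathrm{Bin}(K,s_m)$, and $s_m(1-s_m)\partial_mg=\mathrm{Cov}(\beta_{\mathbf X},X_m)$. If all $\beta_{\mathbf k}\in[0,1]$, the Cauchy–Schwarz inequality gives

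$$2\sqrt{s_m(1-s_m)}\;|\partial_mg(\mathbf s)|\le\sqrt K.\tag{4}$$

Finally, the Bernstein operator $B_KF(\mathbf s)\triangleq\mathbb EF(\mathbf X/K)$ maps $\mathcal F$ into $\mathcal F_K$. We have $\mathbb E|\mathbf X/K-\mathbf s|_\infty^2\le M/(4K)$. Hence, as in [Kac, 1938], if $F$ has $\alpha$-Hölder constant $H$ with $\alpha\le1$, then

$$\|B_KF-F\|_\infty\le H\,(M/(4K))^{\alpha/2}.\tag{5}$$

The following theorem supplies members of $\mathcal F_K$ that oscillate on scales finer than $K^{-1/2}$.

**Theorem 1.** *Let $P=\sum_iQ_i$ be a finite sum of polynomials, where the first partial derivatives of $Q_i$ have degree at most $d_i$ in each variable, for integers $d_i<K/2$. Then $P\in\mathcal F_K$, provided that $P(\mathbf 0)\ge0$, $P(\mathbf 1)\le1$ and*

$$\min_{[0,1]^M}\partial_mP\ \ge\ \sum_i\big(e^{4Md_i^2/K}-1\big)\|\partial_mQ_i\|_\infty,\qquad m=1,\dots,M.\tag{6}$$

*Proof.* The Durrmeyer operator is $D_JF\triangleq\sum_{k=0}^Jb_{k,J}\cdot(J+1)\int_0^1Fb_{k,J}$. The Bernstein coefficients of $D_JF$ are averages of $F$. By [Derriennic, 1981], the Legendre polynomial on $[0,1]$ of degree $r\le J$ is an eigenfunction of $D_J$ with eigenvalue

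$$\lambda_{J,r}=\frac{J!\,(J+1)!}{(J-r)!\,(J+r+1)!}=\prod_{j>J}\Big(1-\frac{r(r+1)}{j(j+1)}\Big).$$

The product form holds because the $j$-th factor equals $\lambda_{j-1,r}/\lambda_{j,r}$, and $\lambda_{j,r}\to1$. The same polynomial is an eigenfunction of $\mathcal LF\triangleq-(s(1-s)F')'$ with eigenvalue $r(r+1)$. Thus, on polynomials of degree at most $d\le J$,

$$D_J^{-1}=\prod_{j>J}\Big(I-\frac{\mathcal L}{j(j+1)}\Big)^{-1}.$$

For such an $F$, the function $T(\theta)=F(\sin^2\theta)$ is a trigonometric polynomial of degree at most $2d$, and $\mathcal LF=-T''/4-(1-2s)F'/2$ at $s=\sin^2\theta$. The Bernstein and Markov inequalities give $|T''|\le4d^2\|F\|_\infty$ and $|F'|\le2d^2\|F\|_\infty$ [DeVore and Lorentz, 1993, Chapter 4]. So $\mathcal L$ has operator norm at most $2d^2$ for the sup-norm.

If $J\in\{K-1,K\}$ and $d<K/2$, then $2d^2/(j(j+1))\le1/2$ for all $j>J$. The Neumann series gives

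$$\|D_J^{-1}-I\|\le\prod_{j>J}\Big(1+\frac{4d^2}{j(j+1)}\Big)-1\le e^{4d^2/K}-1.$$

Let $D$ act as $D_{K-1}$ in the variable $s_m$ and as $D_K$ in the others. Applying the last bound one variable at a time, we get

$$\|(D^{-1}-I)\partial_mQ_i\|_\infty\le(e^{4Md_i^2/K}-1)\|\partial_mQ_i\|_\infty.$$

Hence Eq. (6) implies $D^{-1}\partial_mP\ge0$. The Bernstein coefficients of $\partial_mP=D(D^{-1}\partial_mP)$ are averages of this function, so they are nonnegative. By Eq. (3), the degree-$K$ coefficients of $P$ are isotonic. They therefore lie between $P(\mathbf 0)$ and $P(\mathbf 1)$. □

### 4.1 Universal Flexibility

This subsection bounds the approximation error. It relies on the simultaneous Jackson theorem [Bagby *et al.*, 2002, Theorem 1], applied to a compactly supported Whitney extension.

**Lemma 1.** *Let $\alpha>1$ and $\|F\|_{(\alpha)}<\infty$. For every integer $d\ge1$ there is a polynomial $P$ of degree at most $d$ with*

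$$\|F-P\|_\infty+d^{-1}\max_m\|\partial_m(F-P)\|_\infty\le C_{\alpha,M}\,d^{-\alpha}\|F\|_{(\alpha)}.$$

**Theorem 2.** *For every $f\in\mathcal H_\alpha$ and $K\ge2$,*

$$\min_{g\in\mathcal F_K}\|g-f\|_\infty\le\begin{cases}CK^{-\alpha/2},&\alpha\le1,\\ C(K\log K)^{-\alpha/2},&\alpha>1.\end{cases}$$

*Proof.* The first case is the classical bound (5). In the second we may assume that $K$ is large. Put $\kappa=\min\{\alpha-1,1\}$, and let $j$ be the largest integer with $16M\cdot4^j\le\kappa K\log K$. Then $1\le2^j<K/2$.

Let $P_i$ be given by Lemma 1 for $F=f$ and $d=2^i$. Put $Q_0=P_0$ and $Q_i=P_i-P_{i-1}$, so that $\|\partial_mQ_i\|_\infty\le C2^{-i\kappa}$. Since $e^x-1\le xe^x$, the right side of Eq. (6) for $P_j=\sum_{i\le j}Q_i$ is at most

$$CK^{\kappa/4-1}\sum_{i\le j}2^{i(2-\kappa)}\le CK^{-\kappa/4}\log K.$$

The left side is at least $\tau/2$ for large $K$, so Eq. (6) holds.

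Put $\delta=\|P_j-f\|_\infty\le C(K\log K)^{-\alpha/2}$. The polynomial $(P_j+\delta)/(1+2\delta)$ also satisfies Eq. (6), takes values in $[0,1]$, and is within $2\delta$ of $f$. It belongs to $\mathcal F_K$ by Theorem 1. □

### 4.2 Estimation Error

Let $\mathcal G\triangleq\mathcal F_K-\mathcal F_K$, a convex class that contains $0$. For $g\in\mathcal G$, the function $\tilde g(\mathbf z)\triangleq g(\sin^2z_1,\dots,\sin^2z_M)$ is entire on $\mathbb C^M$.

Given an integer $q\ge1$, divide $[0,\pi/2]$ into $q$ disjoint intervals of length $h=\pi/(2q)$, with midpoints $x_1<\dots<x_q$. Their products are *cells*, indexed by $\mathbf a\in\{1,\dots,q\}^M$, with centers $\mathbf x_{\mathbf a}$. Define

$$U_a\triangleq\{z\in\mathbb C:|z-x_a|\le h\},\qquad U_{\mathbf a}\triangleq\prod_mU_{a_m},\qquad\omega_{\mathbf a}(g)\triangleq\sup_{\mathbf z\in U_{\mathbf a}}|\tilde g(\mathbf z)-\tilde g(\mathbf x_{\mathbf a})|.$$

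The real oscillations of a bounded isotonic function over the $q^M$ cells sum to $O(q^{M-1})$. The key observation is that isotonic *coefficients* give a similar bound for complex oscillations.

**Lemma 2.** *There is a constant $C_0$ such that, for all $q,K\ge1$ and $g\in\mathcal G$,*

$$\sum_{\mathbf a}\omega_{\mathbf a}(g)\le V\triangleq C_0\,q^{M-1}e^{C_0K/q^2}.$$

*Proof.* It suffices to consider $g\in\mathcal F_K$. For $z=x+iy$ we have $|\sin z|^2+|\cos z|^2=\cosh2y$. Therefore

$$\sum_k|b_{k,K}(\sin^2z)|=(\cosh2y)^K\le e^{2Ky^2}.$$

By Cauchy's formula, the maximum modulus of an entire function on $U_a$ is at most twice its mean modulus on the circle $|z-x_a|=2h$. Hence

$$\sum_k\sup_{z\in U_a}|b_{k,K}(\sin^2z)|\le2e^{8Kh^2}.\tag{7}$$

For $0\le k<K$, put

$$t_k(z)\triangleq\frac{\mathrm d}{\mathrm dz}\sum_{j>k}b_{j,K}(\sin^2z)=2K\binom{K-1}{k}\sin^{2k+1}z\,\cos^{2K-2k-1}z.$$

On $[0,\pi/2]$ this is a unimodal probability density, bounded by $\sqrt K$ by Eq. (4). Its total variation is thus at most $2\sqrt K$.

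Write $(|\cos z|,|\sin z|)=\sqrt{\cosh2y}\,(\cos\phi,\sin\phi)$ with $\phi\in[0,\pi/2]$. By homogeneity,

$$|t_k(z)|=(\cosh2y)^K\,t_k(\phi).$$

For $z\in U_a$, the vector $(|\cos z|,|\sin z|)$ is within $Ch$ of $(\cos x_a,\sin x_a)$. So $\phi$ lies in $I_a\triangleq[x_a-Ch,x_a+Ch]\cap[0,\pi/2]$. These intervals have length at least $h$ and bounded overlap. On each of them, the maximum of $t_k$ is at most its mean plus its variation. Consequently,

$$h\sum_a\sup_{U_a}|t_k|\le Ce^{2Kh^2}(1+h\sqrt K)\le Ce^{CK/q^2}.\tag{8}$$

By Eq. (3),

$$\partial_1\tilde g(\mathbf z)=\sum_{\mathbf k:\,k_1<K}(\beta_{\mathbf k+\mathbf e_1}-\beta_{\mathbf k})\,t_{k_1}(z_1)\prod_{l\ge2}b_{k_l,K}(\sin^2z_l).$$

The coefficient differences are nonnegative, and their sum over $k_1$ is at most $1$. Fix $a_2,\dots,a_M$ and bound every factor by its supremum. Summing first over $a_1$ with Eq. (8), then over $k_1$, and then over $k_2,\dots,k_M$ with Eq. (7), we obtain

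$$h\sum_{a_1}\sup_{U_{\mathbf a}}|\partial_1\tilde g|\le Ce^{CK/q^2}.$$

There are $q^{M-1}$ choices of $a_2,\dots,a_M$, and the other derivatives are treated in the same way. The lemma follows from $\omega_{\mathbf a}(g)\le h\sum_m\sup_{U_{\mathbf a}}|\partial_m\tilde g|$. □

**Lemma 3.** *Fix any $\mathbf s_1,\dots,\mathbf s_n\in[0,1]^M$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Then*

$$W\triangleq\sup_{g\in\mathcal G}\sum_{i=1}^n\big[\sigma_ig(\mathbf s_i)-g(\mathbf s_i)^2\big]\quad\text{satisfies}\quad\mathbb EW\le Cn\,\psi(n,K).$$

*Proof.* If $\mathbf v$ lies in the range of an orthogonal projection $\Pi$, then $\langle\boldsymbol\sigma,\mathbf v\rangle-\|\mathbf v\|^2\le\|\Pi\boldsymbol\sigma\|^2/4$. Also $\mathbb E\langle\boldsymbol\sigma,\mathbf v\rangle^4\le3\|\mathbf v\|^4$ for every $\mathbf v$, so

$$\mathbb E\|\Pi\boldsymbol\sigma\|^2=\operatorname{rank}\Pi,\qquad\mathbb E\|\Pi\boldsymbol\sigma\|^4\le3(\operatorname{rank}\Pi)^2.\tag{9}$$

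In particular $\mathbb EW\le\min\{n,(K+1)^M\}/4$. This gives the first and last terms in Eq. (1).

For the other two, assign $\mathbf s_i$ to the cell containing $\boldsymbol\theta_i\triangleq(\arcsin\sqrt{s_{im}})_m$, and let $n_{\mathbf a}$ be the number of points in cell $\mathbf a$. Let $\bar{\mathbf g}\in\mathbb R^n$ replace each $g(\mathbf s_i)$ by the average over its cell. Let $\mathbf g^\circ_{\mathbf a}\in\mathbb R^{n_{\mathbf a}}$ be the vector of residuals in cell $\mathbf a$. Inner products with $\boldsymbol\sigma$ are taken over the relevant indices. By orthogonality and Lemma 2, for every $\lambda>0$,

$$W\le\overline W+\lambda V+\sum_{\mathbf a}W_{\mathbf a},\tag{10}$$

where

$$\overline W\triangleq\sup_{g\in\mathcal G}\big[\langle\boldsymbol\sigma,\bar{\mathbf g}\rangle-\|\bar{\mathbf g}\|^2\big],\qquad W_{\mathbf a}\triangleq\sup_{g\in\mathcal G}\big[\langle\boldsymbol\sigma,\mathbf g_{\mathbf a}^\circ\rangle-\|\mathbf g_{\mathbf a}^\circ\|^2-\lambda\omega_{\mathbf a}(g)\big].$$

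(I) CELL AVERAGES. We claim that

$$\mathbb E\overline W\le C\min\{q^M,\ q^{2(M-1)/3}n^{1/3}\}.\tag{11}$$

The first bound follows from Eq. (9). For the second, partition the cells into at most $Mq^{M-1}$ diagonals $\mathbf a,\mathbf a+\mathbf 1,\dots$. Along a diagonal, the cell averages of an isotonic function are non-decreasing. If the diagonal holds $\nu\ge1$ points, listed cell by cell, the restriction of $\bar{\mathbf g}$ therefore lies in the set $\mathcal T$ of differences of two non-decreasing vectors in $[0,1]^\nu$.

The Euclidean $\epsilon$-covering number of $\mathcal T$ has logarithm at most $C\sqrt\nu/\epsilon$ [van der Vaart and Wellner, 1996, Theorem 2.7.5]. Put $r=\nu^{1/6}$ and $F=\sup\{\langle\boldsymbol\sigma,\mathbf v\rangle:\mathbf v\in\mathcal T,\ \|\mathbf v\|\le r\}$. Dudley's entropy bound gives

$$(\mathbb EF^2)^{1/2}\le C\nu^{1/4}r^{1/2}=C\nu^{1/3}.$$

Since $\mathcal T$ is convex and contains $0$, every $\mathbf v\in\mathcal T$ satisfies

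$$\langle\boldsymbol\sigma,\mathbf v\rangle-\|\mathbf v\|^2\le F\max\{1,\|\mathbf v\|/r\}-\|\mathbf v\|^2\le F+F^2/(4r^2).$$

The right side has mean at most $C\nu^{1/3}$. Summing over the diagonals with Hölder's inequality proves Eq. (11).

(II) RESIDUALS. With $\xi_{\mathbf a}\triangleq n_{\mathbf a}/\lambda^2$, we claim that

$$\mathbb EW_{\mathbf a}\le C\min\{\xi_{\mathbf a},\ \log^M(e+\xi_{\mathbf a})\}.\tag{12}$$

For a multi-index $\mathbf r$, let $\mathbf v_{\mathbf r}\in\mathbb R^{n_{\mathbf a}}$ have entries $((\boldsymbol\theta_i-\mathbf x_{\mathbf a})/h)^{\mathbf r}$. Then $\|\mathbf v_{\mathbf r}\|\le2^{-|\mathbf r|}\sqrt{n_{\mathbf a}}$. By Taylor expansion of $\tilde g$ and Cauchy's estimates, $\mathbf g_{\mathbf a}^\circ=\sum_{\mathbf r}c_{\mathbf r}\mathbf v_{\mathbf r}$, where $|c_{\mathbf r}|\le\omega_{\mathbf a}(g)$ for $\mathbf r\ne\mathbf 0$.

Let $\Pi_d$ project onto the span of $\{\mathbf v_{\mathbf r}:|\mathbf r|\le d\}$, which has dimension at most $(d+1)^M$. Put

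$$Z_d\triangleq\sum_{|\mathbf r|>d}|\langle\boldsymbol\sigma,(I-\Pi_d)\mathbf v_{\mathbf r}\rangle|.$$

Then $\langle\boldsymbol\sigma,\mathbf g_{\mathbf a}^\circ\rangle\le\langle\Pi_d\boldsymbol\sigma,\mathbf g_{\mathbf a}^\circ\rangle+\omega_{\mathbf a}(g)Z_d$. Hence $Z_d\le\lambda$ implies $W_{\mathbf a}\le\|\Pi_d\boldsymbol\sigma\|^2/4$. Since residuals are orthogonal to constants, $Z_0\le\lambda$ even implies $W_{\mathbf a}=0$.

Minkowski's inequality gives

$$(\mathbb EZ_d^4)^{1/4}\le C\sqrt{n_{\mathbf a}}\sum_{|\mathbf r|>d}2^{-|\mathbf r|}\le C\sqrt{n_{\mathbf a}}\,2^{-d/2},$$

so $\mathbb P[Z_d>\lambda]^{1/2}\le C\xi_{\mathbf a}2^{-d}$. Given $d_0\ge0$, consider the first $d\ge d_0$ with $Z_d\le\lambda$. It exists because $Z_d\to0$, and if it exceeds $d_0$ then $Z_{d-1}>\lambda$. By Cauchy–Schwarz and Eq. (9),

$$\mathbb EW_{\mathbf a}\le Cd_0^M+\sum_{d>d_0}\big(\mathbb E\|\Pi_d\boldsymbol\sigma\|^4\big)^{1/2}\,\mathbb P[Z_{d-1}>\lambda]^{1/2}\le Cd_0^M+C\xi_{\mathbf a}\sum_{d>d_0}d^M2^{-d}.$$

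The choices $d_0=0$ and $d_0=\lceil\log_2(e+\xi_{\mathbf a})\rceil$ prove Eq. (12).

(III) CHOICE OF SCALE. First take $q=\lceil\sqrt K\rceil$ and $\lambda=(n/q^{M-1})^{1/3}$. Then $V\le Cq^{M-1}$, and Eq. (10)–(12) give

$$\mathbb EW\le C\big(q^{2(M-1)/3}n^{1/3}+\lambda q^{M-1}+n/\lambda^2\big)\le CK^{(M-1)/3}n^{1/3}.$$

This is the second term in Eq. (1).

For the third term we may assume $\Lambda\le K$, since otherwise the fourth is smaller. Take $q=\lceil\sqrt{K/\Lambda}\rceil\le2\sqrt{K/\Lambda}$ and $\lambda=qe^{-C_0\Lambda}$. Then $\lambda V\le C_0q^M$. The average of $\xi_{\mathbf a}$ over all cells is

$$\frac{ne^{2C_0\Lambda}}{q^{M+2}}\le e^{2C_0\Lambda}\Lambda^{1+M/2}\frac{n}{K^{1+M/2}}\le e^{C\Lambda}.$$

Jensen's inequality for the concave function $\xi\mapsto\log^M(e^M+\xi)$ gives $\sum_{\mathbf a}\mathbb EW_{\mathbf a}\le Cq^M\Lambda^M$. Therefore $\mathbb EW\le C(q\Lambda)^M\le C(K\Lambda)^{M/2}$. □

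**Theorem 3.** *For every distribution of $(\mathbf S,Y)$, with $f$ isotonic or not, and all $n,K\ge1$, the excess risk*

$$\mathcal E\triangleq\|\hat f_{n,K}-f\|_\mu^2-\min_{g\in\mathcal F_K}\|g-f\|_\mu^2$$

*satisfies:*

*(I) $\mathbb E\,\mathcal E\le C\psi(n,K)$.*

*(II) $\mathbb P[\mathcal E>C\psi(n,K)+\epsilon]\le\exp\{-2n\epsilon^2/25\}$ for every $\epsilon>0$.*

*Proof.* (I) We follow the symmetrization of Liang *et al.* [2015]. Write $\mathsf P$ and $\mathsf P_n$ for population and sample averages. Let $f_K$ attain the minimum, and put $\zeta=Y-f_K(\mathbf S)$ and $\hat u=\hat f_{n,K}-f_K\in\mathcal G$. Then $\mathcal E=\mathsf P(\hat u^2-2\zeta\hat u)$. First-order optimality in Eq. (2) gives $\mathsf P_n(\zeta\hat u-\hat u^2)\ge0$. Adding twice this quantity,

$$\mathcal E\le R\triangleq\sup_{u\in\mathcal G}\Big\{(\mathsf P_n-\mathsf P)\big(2\zeta u-\tfrac32u^2\big)-\tfrac12(\mathsf P_n+\mathsf P)u^2\Big\}.$$

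By Jensen's inequality, replacing $\mathsf P$ with the average over an independent copy of the sample can only increase the mean of $R$. The last term is invariant under swaps between the two samples. Thus, with $u_i=u(\mathbf S_i)$,

$$\mathbb ER\le\frac2n\mathbb E\sup_{u\in\mathcal G}\sum_i\Big[\sigma_i\big(2\zeta_iu_i-\tfrac32u_i^2\big)-\tfrac12u_i^2\Big]\le\frac2n\mathbb E\sup_{u\in\mathcal G}\sum_i\Big[5\sigma_iu_i-\tfrac12u_i^2\Big].$$

The second step is the contraction principle, which remains valid in the presence of an additive term free of $\boldsymbol\sigma$ [Meir and Zhang, 2003]. It applies because $t\mapsto2\zeta_it-\frac32t^2$ is $5$-Lipschitz on $[-1,1]$. Since $u/10\in\mathcal G$, the right side is at most $100\,\mathbb EW/n$. Now apply Lemma 3 conditionally on the scores.

(II) Each sample enters $R$ through $(2\zeta u-2u^2)/n\in[-4/n,1/(2n)]$. Changing one sample thus changes $R$ by at most $5/n$, and McDiarmid's inequality applies. □

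### 4.3 Optimality

This subsection proves the matching lower bounds. We use Assouad's lemma [Tsybakov, 2009, Theorem 2.12] in the following form.

**Lemma 4.** *Let $\mathcal H\subset\mathcal F$ be convex, let $\mathbf z_1,\dots,\mathbf z_N$ be distinct points, and let $p_a\in[1/4,3/4]$ and $\gamma>0$. Suppose that for every $\boldsymbol\sigma\in\{\pm1\}^N$ some $g\in\mathcal H$ satisfies $\sigma_a(g(\mathbf z_a)-p_a)\ge\gamma$ for all $a$. Then $\mathcal R_n(\mathcal H)\ge c\min\{\gamma^2,N/n\}$.*

*Proof.* The convex hull of the $2^N$ vectors $(g(\mathbf z_a)-p_a)_a$ has support function at least $\mathbf w\mapsto\gamma\sum_a|w_a|$. So it contains $[-\gamma,\gamma]^N$, and $\gamma\le1/2$. Put $\delta=\min\{\gamma,\sqrt{N/n}\}/8$. For every $\boldsymbol\sigma$, some member of $\mathcal H$ takes exactly the values $p_a+\delta\sigma_a$.

Let $\mu$ be uniform on the $N$ points. If two sign vectors differ in one entry, the Kullback–Leibler divergence between the corresponding laws of the sample is at most $27n\delta^2/N<1/2$. Their total variation distance is then at most $1/2$, and Assouad's lemma gives $\mathcal R_n(\mathcal H)\ge\delta^2/4$. □

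We use two constructions on the grid $\mathbf z_{\mathbf a}\triangleq(\mathbf a-\mathbf 1/2)/q$, $\mathbf a\in\{1,\dots,q\}^M$. The first perturbs a staircase.

**Lemma 5.** *There is a constant $C_1$ with the following property. Let $1\le J\le q$ be integers and $0<\epsilon\le J/(8M^2q)$. There are a set $A$ of at least $q^M/J$ indices, levels $p_{\mathbf a}\in[1/4,3/4]$, and functions $g_{\boldsymbol\sigma}\in\mathcal F$, $\boldsymbol\sigma\in\{\pm1\}^A$, such that $g_{\boldsymbol\sigma}(\mathbf z_{\mathbf a})=p_{\mathbf a}+\epsilon\sigma_{\mathbf a}$ for $\mathbf a\in A$ and*

$$|g_{\boldsymbol\sigma}(\mathbf s)-g_{\boldsymbol\sigma}(\mathbf t)|\le C_1\epsilon\min\{q\delta,\ 1+q\delta/J\},\qquad\delta=|\mathbf s-\mathbf t|_\infty.\tag{13}$$

*Proof.* Choose $j_0$ so that $A=\{\mathbf a:|\mathbf a|\equiv j_0\bmod J\}$ has at least $q^M/J$ elements. Let $E=\bigcup_{j\equiv j_0}[j-M,j]$, and let $\rho(t)$ be the length of $E\cap[0,t]$. Since $E$ is $J$-periodic,

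$$0\le\rho(t+w)-\rho(t)\le\min\{w,\ M(1+w/J)\},\qquad t,w\ge0.\tag{14}$$

Define

$$g_{\boldsymbol\sigma}(\mathbf s)=\frac14+2\epsilon\,\rho\Big(q\sum_ms_m\Big)+\epsilon\sum_{\mathbf a\in A}\sigma_{\mathbf a}\big(1-2q|\mathbf s-\mathbf z_{\mathbf a}|_\infty\big)_+.$$

The sum of the first two terms lies in $[1/4,3/4]$, because $\rho(Mq)\le2M^2q/J$. Let $p_{\mathbf a}$ be its value at $\mathbf z_{\mathbf a}$.

The tents in the last term are supported on cubes with disjoint interiors, and have height $\epsilon\le1/8$ and slope at most $2\epsilon q$. On these cubes $q\sum_ms_m\in E$, so the second term has slope $2\epsilon q$ in every coordinate. Hence $g_{\boldsymbol\sigma}\in\mathcal F$. Eq. (13) follows from Eq. (14) and the same bounds on the tents. □

The second construction perturbs the function $\ell(\mathbf s)\triangleq\frac14+\frac1{2M}\sum_ms_m$. Fix a smooth $\varphi:\mathbb R^M\to[0,1]$ supported in $(-\frac12,\frac12)^M$ with $\varphi(\mathbf 0)=1$. For signs indexed by the whole grid, put $\Phi_{\boldsymbol\sigma}(\mathbf s)\triangleq\sum_{\mathbf a}\sigma_{\mathbf a}\varphi(q(\mathbf s-\mathbf z_{\mathbf a}))$. Then

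$$\Phi_{\boldsymbol\sigma}(\mathbf z_{\mathbf a})=\sigma_{\mathbf a},\qquad\|\Phi_{\boldsymbol\sigma}\|_\infty\le1,\qquad\|\partial_m\Phi_{\boldsymbol\sigma}\|_\infty\le Cq,\qquad\|\Phi_{\boldsymbol\sigma}\|_{(\alpha)}\le C_{\alpha,M}\,q^\alpha.\tag{15}$$

**Theorem 4.** *For all $n,K\ge1$,*

$$c\,\psi(n,K)\ \le\ \mathcal R_n(\mathcal F_K)\ \le\ \sup_{\mu,\ f\in\mathcal F_K}\mathbb E\|\hat f_{n,K}-f\|_\mu^2\ \le\ C\,\psi(n,K).$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, let $\eta\in(0,1)$ be a sufficiently small constant depending only on $M$.

(I) $K<\eta^{-2}$. Apply Lemma 4 to the constant functions $0$ and $1$, with $N=1$. It gives $c/n$, while $\psi\le K^M/n\le C/n$.

(II) $K\ge\eta^{-2}$ and $n\le K^{1+M/2}$. In Lemma 5 take

$$q=\lfloor\eta\sqrt K\rfloor,\qquad J=\min\{q,\lceil(q^{M+2}/n)^{1/3}\rceil\},\qquad\epsilon=\frac{J}{8M^2q}.$$

By Eq. (5) and (13), $\|B_Kg_{\boldsymbol\sigma}-g_{\boldsymbol\sigma}\|_\infty\le C_1\epsilon\eta\sqrt M/2\le\epsilon/2$. So Lemma 4 applies to the functions $B_Kg_{\boldsymbol\sigma}\in\mathcal F_K$, with $\gamma=\epsilon/2$ and $N\ge q^M/J$.

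Because $n\le Cq^{M+2}$, we have $J^3\le Cq^{M+2}/n$, and hence $N/n\ge c(J/q)^2$. Therefore

$$\mathcal R_n(\mathcal F_K)\ge c(J/q)^2\ge c\min\{1,(q^{M-1}/n)^{2/3}\}\ge c\,\psi.$$

(III) $K\ge\eta^{-2}$ and $n>K^{1+M/2}$. Take $q=\lfloor\eta\sqrt{K\min\{\Lambda,K\}}\rfloor$. Apply Lemma 1 with $\alpha=2$ to $\Phi_{\boldsymbol\sigma}$. By Eq. (15), there are an integer $C_2$ and a constant $C_3\ge1$, both independent of $\eta$, and polynomials $P_{\boldsymbol\sigma}$ of degree at most $d=C_2q$, such that

$$\|P_{\boldsymbol\sigma}-\Phi_{\boldsymbol\sigma}\|_\infty\le1/2,\qquad\|\partial_mP_{\boldsymbol\sigma}\|_\infty\le C_3q.$$

For small $\eta$ we have $d<K/2$ and $4Md^2/K\le\Lambda/4$. Put $\epsilon=e^{-\Lambda/4}/(6MC_3q)$. Then $\ell+\epsilon P_{\boldsymbol\sigma}$ takes values in $[0,1]$, and

$$\partial_m(\ell+\epsilon P_{\boldsymbol\sigma})\ge\frac1{2M}-\epsilon C_3q\ge(e^{\Lambda/4}-1)\,\epsilon C_3q.$$

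The derivatives of $\ell$ have degree $0$, so Theorem 1 gives $\ell+\epsilon P_{\boldsymbol\sigma}\in\mathcal F_K$. Lemma 4 applies with $p_{\mathbf a}=\ell(\mathbf z_{\mathbf a})$, $\gamma=\epsilon/2$ and $N=q^M$. Moreover,

$$q^{M+2}e^{\Lambda/2}\le(K\Lambda)^{1+M/2}e^{\Lambda/2}\le CK^{1+M/2}e^{\Lambda}\le Cn,$$

so that $\epsilon^2\ge cq^M/n$. Hence $\mathcal R_n(\mathcal F_K)\ge cq^M/n\ge c\,\psi$. □

**Theorem 5.** *Let $n\ge2$. In each case below, both $\mathcal R_n(\mathcal H_\alpha)$ and $\sup_{\mu,f\in\mathcal H_\alpha}\mathbb E\|\hat f_{n,K}-f\|_\mu^2$ lie between two constant multiples of the stated rate.*

*(I) For $0<\alpha\le1$ and $K=\lceil n^{2/(3\alpha+M-1)}\rceil$, the rate is $n^{-2\alpha/(3\alpha+M-1)}$.*

*(II) For $\alpha>1$ and $K=1+\lceil n^{2/(2\alpha+M)}/\log n\rceil$, the rate is $n^{-2\alpha/(2\alpha+M)}$.*

*Proof.* (I) By Theorems 2 and 3, the risk is at most $CK^{-\alpha}+C(K^{(M-1)/2}/n)^{2/3}$. Both terms have the stated order.

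For the lower bound, use Lemma 5 with $q=\lceil n^{1/(3\alpha+M-1)}\rceil$, $J=\lceil q^{1-\alpha}\rceil$ and $\epsilon=cq^{-\alpha}$. For $\delta\le1$ we have $\min\{q\delta,1+q^\alpha\delta\}\le2(q\delta)^\alpha$. So Eq. (13) gives $g_{\boldsymbol\sigma}\in\mathcal H_\alpha$ when $c$ is small. Since $N/n\ge q^{M-1+\alpha}/(2n)\ge q^{-2\alpha}/2$, Lemma 4 gives $\mathcal R_n(\mathcal H_\alpha)\ge cq^{-2\alpha}$.

(II) By Theorems 2 and 3, the risk is at most $C(K\log K)^{-\alpha}+C(K\log n)^{M/2}/n$. Both $K\log K$ and $K\log n$ are of order $n^{2/(2\alpha+M)}$, which gives the upper bound.

For $q=\lceil n^{1/(2\alpha+M)}\rceil$ and small $c$, Eq. (15) gives $\ell+cq^{-\alpha}\Phi_{\boldsymbol\sigma}\in\mathcal H_\alpha$. Lemma 4 with $N=q^M$ gives the lower bound. □

### 4.4 Consistency

We can now identify all degree sequences for which the method is universally consistent. For necessity, a worst-case bound at each $n$ is not enough. We need one distribution on which every choice of minimizer fails infinitely often.

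**Theorem 6.** *Let $(K_n)$ be any sequence of positive integers, and let $\hat f_n=\hat f_{n,K_n}$ be any measurable choice in Eq. (2). The following are equivalent.*

*(I) $K_n\to\infty$ and $K_n^{M-1}/n^2\to0$.*

*(II) $\|\hat f_n-f\|_\mu^2\to0$ almost surely, for every $\mu$ and every isotonic Borel function $f:[0,1]^M\to[0,1]$.*

*(III) $\mathbb E\|\hat f_n-f\|_\mu^2\to0$, for every $\mu$ and every $f\in\mathcal F$.*

*Proof.* (I) ⇒ (II). Condition (I) gives $\psi(n,K_n)\to0$. By Theorem 3(II) and the Borel–Cantelli lemma, it remains to show that $\min_{g\in\mathcal F_K}\|g-f\|_\mu\to0$ as $K\to\infty$. Since $B_Kg\to g$ uniformly for $g\in\mathcal F$, it suffices to approximate $f$ in $L_2(\mu)$ from $\mathcal F$.

The function $f$ is within $1/J$ of $J^{-1}\sum_{j=1}^J\mathbb I\{f\ge j/J\}$, and $\mathcal F$ is convex. So it suffices to treat the indicator of a Borel upper set $U$. Choose compact sets $A_1\subset U$ and $A_0\subset[0,1]^M\setminus U$ with $\mu(A_0\cup A_1)$ arbitrarily close to $1$. The closed upper set $A_1^+=A_1+[0,\infty)^M$ is disjoint from $A_0$. For small $\delta$, the function $(1-\operatorname{dist}(\mathbf s,A_1^+)/\delta)_+$ belongs to $\mathcal F$ and equals the indicator of $U$ on $A_0\cup A_1$.

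(II) ⇒ (III). This is bounded convergence.

(III) ⇒ (I). If $K_n\not\to\infty$, it is constant along a subsequence. Then (III) fails for uniform $\mu$ and any non-polynomial $f\in\mathcal F$. Suppose now that $K_n^{M-1}/n^2\not\to0$, so that $M\ge2$. In the rest of the proof, constants may depend on the sequence $(K_n)$ but not on $n$.

THE DISTRIBUTION. Put $r_n=\lfloor\log_2\sqrt{K_n}\rfloor$, $a_n=(M-1)r_n$ and $l_n=\lfloor\log_2n\rfloor$. The integers $a_n-l_n$ are bounded below along a subsequence. Hence there are $n_1<n_2<\cdots$ along which $l_n$ is increasing and $a_n-l_n$ is non-decreasing. We can therefore choose $\mathcal J\subset\mathbb N$ with no element up to $a_{n_1}$, and with exactly $l_{n_{j+1}}-l_{n_j}$ elements in each interval $(a_{n_j},a_{n_{j+1}}]$.

Let $\chi_i$ be independent fair bits for $i\in\mathcal J$, and $\chi_i=0$ otherwise. Define

$$T_m=\sum_{r\ge1}2^{-r}\chi_{(r-1)(M-1)+m},\quad S_m=\frac12+\frac{T_m}{4M}\quad(m<M),\qquad S_M=\frac12-\sum_{m<M}\frac{T_m}{4M}.$$

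Thus $\mathbf S\in[1/4,3/4]^M$ and $\sum_mS_m=M/2$. Let $Y$ be an independent fair bit, so that $f\equiv1/2$.

A *piece of level $r$* is a set of positive mass obtained by fixing $\lfloor2^rT_m\rfloor$ for all $m<M$. Almost surely, this amounts to fixing the first $(M-1)r$ bits. Pieces of level $r$ have equal masses and diameters at most $2^{-r}$.

Fix $n$ in the subsequence, and write $K=K_n$ and $h=2^{-r_n}\in[K^{-1/2},2K^{-1/2}]$. The number of pieces of level $r_n$ is $N=2^{l_n-l_{n_1}}$, so $cn\le N\le n$.

THE ESTIMATOR FITS NOISE. Choose a point $\mathbf z_a$ in each of these pieces. Put $w=4Mh$ and $\varphi_a(\mathbf s)=(1-|\mathbf s-\mathbf z_a|_\infty/w)_+$. In their first $M-1$ coordinates, the points $\mathbf z_a$ lie in distinct cubes of a grid of mesh $h/(4M)$. So each point lies in at most $C_4$ of the supports, for a constant $C_4\ge1$. By Eq. (5), on the $a$-th piece,

$$B_K\varphi_a\ge1-\frac hw-\frac{\sqrt M\,h}{2w}\ge\frac12.$$

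Let $v_0$ be $(\sum_ms_m-M/2)/(4Mw)$ truncated to $[-1/4,1/4]$. It has slope $1/(4Mw)$ in every coordinate on all the supports. With $\epsilon=1/(4MC_4)$, it follows that $\frac12+v_0+\epsilon\sum_a\sigma_a\varphi_a\in\mathcal F$ for all $\sigma_a\in\{-1,0,1\}$.

Put $\zeta_i=2Y_i-1$. Let $\sigma_a=\zeta_i$ for the first sample $i$ in the $a$-th piece, and $\sigma_a=0$ if there is none. Define $v=B_K(v_0+\epsilon\sum_a\sigma_a\varphi_a)$. Given the scores, $\zeta_iv(\mathbf S_i)$ has mean at least $\epsilon/2$ if $i$ is the first sample in its piece, and mean $0$ otherwise. Since $N\le n$, the expected number of occupied pieces is at least $N/2$. Therefore

$$\mathbb E\,\mathsf P_n(\zeta v)\ge\frac{\epsilon N}{4n}\ge t$$

for a constant $t\in(0,1]$. We have $|v|\le1/2$, and $\frac12+tv\in\mathcal F_K$ by convexity. With $u=\hat f_n-\frac12$, optimality in Eq. (2) gives $\mathsf P_n(\zeta u-u^2)\ge\mathsf P_n(t\zeta v-t^2v^2)$. Hence

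$$\mathbb E\,\mathsf P_n|u|\ge t^2/2.\tag{16}$$

THE ERROR PERSISTS OFF THE SAMPLE. By Eq. (4), $u$ is $C\sqrt K$-Lipschitz on $[1/4,3/4]^M$. So there is a constant integer $j_*$ such that $u$ oscillates by at most $t^2/4$ on every piece $Q$ of level $r_n+j_*$. The number of such pieces is $N'\le2^{j_*(M-1)}n$. Writing $\mu_n$ for the empirical distribution of the scores,

$$\mathsf P_n|u|\le\frac{t^2}4+\sum_Q\mu_n(Q)\inf_Q|u|\le\frac{t^2}4+\Big(\sum_Q\frac{\mu_n(Q)^2}{\mu(Q)}\Big)^{1/2}\|u\|_\mu.$$

The sum in parentheses has mean at most $1+N'/n$. By Eq. (16) and Cauchy–Schwarz,

$$\mathbb E\|\hat f_n-f\|_\mu^2\ge\frac{t^4}{16\,(1+2^{j_*(M-1)})}$$

along the whole subsequence. This contradicts (III). □

## 5 Model Comparison

Our comparison is theoretical, since the estimator itself is unchanged. Table 1 lists the four regimes of Theorem 4. Counting coefficients gives the right order only when the training size is exponential in the degree.

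| Range | Worst-case risk | For $M=2$ |
|---|---|---|
| $n\le K^{(M-1)/2}$ | $1$ | $1$ |
| $K^{(M-1)/2}\le n\le K^{1+M/2}$ | $(K^{(M-1)/2}/n)^{2/3}$ | $K^{1/3}n^{-2/3}$ |
| $n\ge K^{1+M/2}$, $\Lambda\le K$ | $(K\Lambda)^{M/2}/n$ | $K\log(e+n/K^2)/n$ |
| $\Lambda\ge K$ | $K^M/n$ | $K^2/n$ |

Table 1: Order of the risk over $\mathcal F_K$.

For two classifiers, Wang and Liu [2020] cover $K=o(\sqrt n)$, whereas the exact range is $K=o(n^2)$. For example, with $K=n$ the method fits more than $n^2$ coefficients to $n$ labels, and its excess risk is still $O(n^{-1/3})$. The larger range matters for tuning: when $M=2$, every degree prescribed by Theorem 5(I) is at least $\sqrt n$. For one classifier, no upper restriction on the degree is needed.

For $\alpha<1$, the rate in Theorem 5(I) is polynomially faster than the minimax rate $n^{-2\alpha/(2\alpha+M)}$ for Hölder functions without shape restrictions [Stone, 1982]. For $\alpha>1$, the rate in Theorem 5(II) is Stone's, and the new point is that the estimator (2) attains it for every score distribution. It does so because the logarithm gained in Theorem 2 exactly offsets the logarithm in Eq. (1).

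## 6 Conclusions

Least squares calibration with isotonic Bernstein polynomials is universally consistent exactly when $K\to\infty$ and $K^{M-1}=o(n^2)$. Its worst-case risk over $\mathcal F_K$ has the minimax order $\psi(n,K)$ for every degree and training size. Two questions remain open here: the dependence of the constants on $M$, and the exact rate of the method for $\alpha>1$ when the slopes of the calibrating function may vanish.

## References

[Bagby *et al.*, 2002] T. Bagby, L. Bos, and N. Levenberg. Multivariate simultaneous approximation. *Constructive Approximation*, 18:569–577, 2002.

[Berens and Xu, 1991] H. Berens and Y. Xu. On Bernstein–Durrmeyer polynomials with Jacobi weights. In *Approximation Theory and Functional Analysis*, pages 25–46. Academic Press, 1991.

[Curmei and Hall, 2020] M. Curmei and G. Hall. Shape-constrained regression using sum of squares polynomials. arXiv:2004.03853, 2020.

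[Deng and Zhang, 2020] H. Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. *Annals of Statistics*, 48:3672–3698, 2020.

[Derriennic, 1981] M. M. Derriennic. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, 31:325–343, 1981.

[DeVore and Lorentz, 1993] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[Fokianos *et al.*, 2020] K. Fokianos, A. Leucht, and M. H. Neumann. On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. *IEEE Transactions on Information Theory*, 66, 2020.

[Gao and Wellner, 2007] F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. *Journal of Multivariate Analysis*, 98:1751–1764, 2007.

[Güntürk and Li, 2022] C. S. Güntürk and W. Li. Approximation with one-bit polynomials in Bernstein form. arXiv:2112.09183, 2022.

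[Han *et al.*, 2019] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 47:2440–2471, 2019.

[Kac, 1938] M. Kac. Une remarque sur les polynomes de M. S. Bernstein. *Studia Mathematica*, 7:49–51, 1938.

[Liang *et al.*, 2015] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Proc. of COLT'15*, 2015.

[Lorentz, 1963] G. G. Lorentz. The degree of approximation by polynomials with positive coefficients. *Mathematische Annalen*, 151:239–251, 1963.

[Meir and Zhang, 2003] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[Prasadan and Neykov, 2024] A. Prasadan and M. Neykov. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968, 2024.

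[Rossellini *et al.*, 2026] R. Rossellini, R. F. Barber, Z. Ren, and J. A. Soloff. An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.

[Stone, 1982] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[van der Vaart and Wellner, 1996] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Wang and Ghosh, 2012] J. Wang and S. K. Ghosh. Shape restricted nonparametric regression with Bernstein polynomials. *Computational Statistics & Data Analysis*, 56:2729–2741, 2012.

[Wang and Liu, 2020] Y. Wang and X. Liu. Multivariate probability calibration with isotonic Bernstein polynomials. In *Proc. of IJCAI'20*, pages 2547–2553, 2020.

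[Wang *et al.*, 2019] Y. Wang, L. Li, and C. Dang. Calibrating classification probabilities with shape-restricted polynomial regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 41:1813–1827, 2019.

[Zhang, 2009] C.-H. Zhang. Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica*, 19:1297–1318, 2009.
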